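\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,hyperref}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
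\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ab}{\bar{\mathcal A}}
\newcommand{\Zt}{\tilde{\mathcal Z}}
\newcommand{\Xs}{\mathcal X^\star}
\newcommand{\Hs}{\mathcal H^\star}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Doubly Corrupted Tensor Systems]
{Exact Recovery for Doubly Corrupted Gaussian Tensor Systems at a Nearly
Optimal Corruption Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study t-product systems $\cA\cX=\cB$ in which an adversary overwrites
entries of both $\cA\in\mathbb R^{n_1\times n_2\times n_3}$ and
$\cB\in\mathbb R^{n_1\times n_4\times n_3}$. One such entry per horizontal
slice can make every scalar equation false, so discarding bad equations is not
enough. For a Gaussian operator and a Gaussian solution, with $n_1$ larger
than $n_2$ by a logarithmic factor, we determine the tolerable corruption up
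to logarithms. An explicit method converges linearly from zero to the exact
solution when a fraction $n_4/(n_2+n_4)$, divided by a polylogarithmic factor,
of every lateral slice is corrupted. A small constant fraction of the
horizontal slices may also be replaced entirely. No method succeeds at the
fraction $n_4/(n_2+n_4)+1/n_1$. For square Gaussian matrix unknowns the
logarithms disappear. The guarantee follows from a deterministic convergence
theorem under conditioning and incoherence assumptions, which also covers
dense noise of unknown level. The method repairs the operator subject to a
bound on its Fourier-slice singular values and then takes a spectrally damped
block Kaczmarz step.
\end{abstract}

\maketitle

\section{Introduction}

Randomized Kaczmarz methods solve consistent linear systems at a linear rate
\cite{SV}. Ma and Molitor \cite{MM} extended them to third-order systems
$\cA\cX=\cB$ under the t-product \cite{KM}. With perturbed data, the iterates
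reach an error horizon proportional to the perturbation. This was shown for a
noisy right-hand side in \cite{Needell}, for noise on both sides of a matrix
system in \cite{BBDLM}, and for noise on both sides of a tensor system by Lee
and Choi \cite{LC}. Lee and Choi introduced a spectrally damped tensor
randomized Kaczmarz method (SD-TRK). They proposed, as further directions,
treating the errors in $\cA$ and $\cB$ jointly and combining damping with
screening, so as to withstand both dense noise and sparse outliers.

Sparse outliers on both sides raise a difficulty that is especially severe for
tensors. An entry of $\cA$ occurs in all $n_3n_4$ scalar equations of its
horizontal slice, and in every Fourier mode. A fraction $1/(n_2n_3)$ of wrong
entries in $\cA$ can therefore leave no correct equation. We ask whether the
solution can still be computed exactly, and how much corruption is tolerable.

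Existing guarantees do not reach this regime. Quantile Kaczmarz methods
\cite{HNRS,Castillo} and $\ell_1$ decoding \cite{CT,XBC} assume that the
operator is exact. Robust regression with corrupted covariates \cite{PJL}
assumes that most rows are intact. The augmented tensor $[\cA,\cB]$ has tubal
rank at most $n_2$, which suggests robust principal component analysis.
However, the tensor guarantee of \cite{Lu} requires randomly placed errors and
a tubal rank well below $n_2+n_4$. For arbitrarily placed errors in a matrix,
the guarantees of \cite{HKZ,NNSAJ} allow a fraction $O(1/n_2)$ of each row.
This is a bounded number of entries when $n_2=n_4$.

Errors in individual entries of both sides have also been studied directly.
Structured total least norm algorithms \cite{RPG} and cellwise robust tensor
regression \cite{Hirari} are designed for such data. Pilanci and Arikan
\cite{PA} observed that a sparse perturbation of the operator can be decoded
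by compressed sensing, with a sensing matrix that depends on the solution.
They gave recovery conditions for sufficiently incoherent perturbation
structures. Diakonikolas et al.\ \cite{DDKLP} studied an adversary who
corrupts a fraction of every column, which is our model with $n_3=n_4=1$. They
showed that even noiseless Gaussian regression cannot be solved exactly once
this fraction exceeds a constant multiple of $1/n_2$. At that level a constant
fraction of the rows is affected. We show that with long tubes or many
right-hand sides, recovery continues far beyond the level at which every row
is affected.

Our starting point is the compressed sensing view of \cite{PA}. Its obstacle
here is circularity. The sensing tensor is built from the solution, and the
one built from a wrong iterate may annihilate sparse tensors. We break the
circle by bounding the Fourier-slice singular values of the repaired operator.
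Under this bound, a repair that fits a wrong iterate also fits the true
solution, up to a constant times the current error. Sparse tensors then need
to be detectable only at the true solution.

We obtain the following results. Put $\alpha_\star=n_4/(n_2+n_4)$.

\begin{itemize}
\item We construct a deterministic method that converges linearly from zero
under conditioning and incoherence assumptions (Theorem~\ref{thm:main}). Its
horizon is proportional to the dense noise, whose level is not an input. The
sizes of the outliers do not enter the bound.

\item For a Gaussian operator and a Gaussian solution, with $n_1$ larger than
$n_2$ by a logarithmic factor, the method tolerates a fraction
$c\alpha_\star/\log^4(4n_1n_2n_3n_4)$ of every lateral slice, together with a
small constant fraction of whole horizontal slices (Theorem~\ref{thm:gauss}).
Up to logarithms, this is $n_3n_4$ wrong entries in every horizontal slice.
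The result extends to any fixed solution plus a Gaussian perturbation, with a
polynomial loss in their relative size.

\item In the same Gaussian model, no estimator tolerates the fraction
$\alpha_\star+1/n_1$ (Proposition~\ref{prop:count}). Some assumption on the
solution is also necessary (Proposition~\ref{prop:solution}).

\item For Gaussian matrix systems with an $n\times n$ Gaussian unknown, $O(n)$
rows suffice to correct a constant fraction of every column of both sides
(Theorem~\ref{thm:matrix}).
\end{itemize}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:model} defines the
model and proves the impossibility results. Section~\ref{sec:method} presents
the method and its error analysis, and Section~\ref{sec:gauss} applies it to
Gaussian systems. Section~\ref{sec:con} discusses limitations. The longer
proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
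Tensors are real and have tubes of length $n_3$. We write $\cA_{i::}$ and
$\cA_{:j:}$ for horizontal and lateral slices. For $J\subseteq[n_1]$, the
tensor $\cA_J$ is $\cA$ with the horizontal slices outside $J$ set to zero.
The inner product and the norms $\nF{\cdot}$ and $\|\cdot\|_1$ are entrywise.
The matrix $\hat A^{(k)}$ is the $k$-th frontal slice after the unnormalized
discrete Fourier transform of all tubes. Entries are compared by absolute
value, with ties broken in a fixed order. The letters $c,C$ denote positive
absolute constants that may change between occurrences.

\subsection{Tensor linear algebra}
The t-product $\cA\cX$ has Fourier slices $\hat A^{(k)}\hat X^{(k)}$. The
transpose $\cA^*$ has Fourier slices $\hat A^{(k)*}$, and the identity tensor
$\cI$ has Fourier slices $I$. These operations correspond to the usual ones on
the block-circulant matrices $\bcirc(\cA)$ \cite{KM}. We use
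\[
\nF{\cA}^2=\frac1{n_3}\sum_k\nF{\hat A^{(k)}}^2,\qquad
\|\cA\|_2:=\|\bcirc(\cA)\|_2=\max_k\|\hat A^{(k)}\|_2 .
\]
Thus $\nF{\cA\cX}$ is at most both $\|\cA\|_2\nF{\cX}$ and
$\nF{\cA}\|\cX\|_2$.

Let $L_1,\dots,L_{n_3}>0$ be equal at conjugate frequencies, and define
\[
\|\cX\|_L^2=\frac1{n_3}\sum_kL_k^2\nF{\hat X^{(k)}}^2 .
\]
\emph{Clipping} a tensor at the levels $L_k$ replaces each singular value
$\sigma$ of its $k$-th Fourier slice by $\min(\sigma,L_k)$. This is the
Euclidean projection onto a convex set, separately in each frequency.

\subsection{The spectrally damped update}
Given an operator $\cA$ and a residual $\cQ$, the damped block update is
\begin{equation}\label{eq:damped}
\hat X^{(k)}\ \leftarrow\ \hat X^{(k)}-\hat A^{(k)*}
\bigl(\hat A^{(k)}\hat A^{(k)*}+\lambda^{(k)}I\bigr)^{-1}\hat Q^{(k)},
\qquad k\in[n_3].
\end{equation}
For one horizontal slice and $\cQ=\cA\cX-\cB$, this is the unrelaxed SD-TRK
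step of \cite{LC}.

\section{The Doubly Corrupted Model}\label{sec:model}

\subsection{Dense noise and sparse outliers}
Let $\cA\Xs=\cB$, where $\cA\in\mathbb R^{n_1\times n_2\times n_3}$ and
$\Xs\in\mathbb R^{n_2\times n_4\times n_3}$. We observe
\[
\tilde\cA=\cA+\cE_A+\cS_A,\qquad \tilde\cB=\cB+\cE_B+\cS_B .
\]
Here $\cE_A,\cE_B$ are dense noise, and $\cS=[\cS_A,\cS_B]$ contains outliers
of arbitrary size. Any tensor $\cD$ with $n_2+n_4$ lateral slices is split in
the same way as $[\cD_A,\cD_B]$. Put
\[
\Ab=\cA+\cE_A,\qquad \cZ=[\Ab,\cB+\cE_B],\qquad
\cH(\cX)=\begin{bmatrix}\cX\\-\cI\end{bmatrix},\qquad \Hs=\cH(\Xs).
\]
The data are then $\Zt=\cZ+\cS$, and the effective dense noise is
\[
\cN:=\cZ\Hs=\cE_A\Xs-\cE_B .
\]

\begin{defi}
A tensor is $(s_1,s_2)$-sparse if it has at most $s_1$ nonzero entries in each
horizontal slice and at most $s_2$ in each lateral slice. It is
$(s_1,s_2,b)$-sparse if it becomes $(s_1,s_2)$-sparse after at most $b$
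horizontal slices are set to zero.
\end{defi}

\begin{defi}\label{def:gauss}
In the Gaussian model with parameter $K\ge1$, the entries of $\Ab$ are
independent $N(0,1)$ variables and $\Xs=\cX_0+\Gamma$. Here $\cX_0$ is fixed
with $\|\cX_0\|_2\le K$, and $\Gamma$ is independent of $\Ab$ with independent
$N(0,1/(n_3n_4))$ entries.
\end{defi}

Other variances reduce to these by rescaling the two sides. In particular,
independent centered Gaussian tensors $\cA$, $\cE_A$ and $\Xs$, each with
independent identically distributed entries, correspond to $K=1$. The outliers
may depend on all the other tensors.

\subsection{Limits of exact recovery}
The adversary needs a budget in each lateral slice. Otherwise it could erase
$\cB_{:j:}$ and leave $\Xs_{:j:}$ undetermined. The first result bounds the
budget that any method can tolerate.

\begin{prop}\label{prop:count}
Consider the Gaussian model without dense noise, and let
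$\alpha_\star=n_4/(n_2+n_4)$. There is a fixed set of positions, containing at
most a fraction $\alpha_\star+1/n_1$ of each lateral slice, with the following
property. If these entries are set to zero, every estimator equals $\Xs$ with
probability zero.
\end{prop}

\begin{proof}
In horizontal slice $i$, erase the tubes numbered $(i-1)n_4+1,\dots,in_4$
modulo $n_2+n_4$. Each lateral slice loses at most
$\lceil\alpha_\star n_1\rceil$ tubes. The remaining tubes of slice $i$ form
$\cA_{i::}\cY_i$, where $\cY_i$ consists of $n_2$ lateral slices of
$[\cI,\Xs]$. The determinant of $\bcirc(\cY_i)$ is a polynomial in $\Xs$. It
is not identically zero, because a suitable $\Xs$ makes $\cY_i$ a permutation.
For almost every $\Xs$, the remaining entries therefore have a density. Hence
these entries and $\Xs$ have a joint density, and the graph of a measurable
estimator has probability zero.
\end{proof}

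The second result shows that good conditioning of $\Xs$ cannot replace its
random part.

\begin{prop}\label{prop:solution}
Let $n_2=n_4=1$ and $n_3\ge3$. Let $\cA$ be standard Gaussian, with no dense
noise, and set the first two entries of every tube of $[\cA,\cB]$ to zero.
There are orthogonal tubes $\cX_\varphi$, $0<\varphi<2\pi$, such that every
estimator recovers $\Xs=\cX_\varphi$ with probability zero for all but
countably many $\varphi$.
\end{prop}

\begin{proof}
Give $\cX_\varphi$ the Fourier coefficients $e^{\pm\mathrm i\varphi}$ at the
frequencies $\pm1$ and the coefficient $1$ elsewhere. Let $\cP$ project onto
these two frequencies. For a tube $a$, let $a'$ be its last $n_3-2$ entries.
The map $a\mapsto(a',a\cP)$ is injective because $e^{2\pi\mathrm i/n_3}$ is
not real. It is thus a bijection onto
$\mathbb R^{n_3-2}\times\operatorname{range}\cP$. Since $\cX_\varphi-\cI$ is
invertible on the range of $\cP$, the pair $(a',a(\cX_\varphi-\cI))$ has a
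positive density on that space. Each observed slice is a fixed linear function
of such a pair. The laws of the data for different $\varphi$ therefore have
the same null sets. The events on which an estimator returns the various
$\cX_\varphi$ are disjoint, so only countably many are not null.
\end{proof}

\section{A Spectrally Clipped Block Method}\label{sec:method}

We first explain the role of clipping. Let $\cX$ be the current iterate, let
$\Delta=\cX-\Xs$, and let $\cC=\cZ+\cD$ be an attempted repair of the data.
Then
\begin{equation}\label{eq:transfer}
\cD\Hs=\cC\,\cH(\cX)-\cC_A\Delta-\cN .
\end{equation}
The first term on the right is an observable residual. The second has norm
$O(\|\Delta\|_L)$ if the Fourier slices of $\cC_A$ have norms $O(L_k)$. Two
convex conditions on $\cC$ thus control $\cD\Hs$, although $\Hs$ is unknown.
The resulting bound is a constant multiple of the current error, so it is not
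yet a contraction. The gain comes from the near orthogonality of $\Ab\Delta$
to residuals caused by sparse errors.

Fix integers $s_1,s_2,b\ge0$. Let $\mathsf D$ be the convex hull of the
$(2s_1,5s_2)$-sparse tensors of size $n_1\times(n_2+n_4)\times n_3$ with
Frobenius norm at most one. Let $\mathsf W$ be the convex hull of the
$n_1\times n_4\times n_3$ tensors with at most $3b$ nonzero horizontal slices
and Frobenius norm at most one. Both sets are symmetric and are preserved when
entries are set to zero.

\begin{ass}\label{ass:main}
For some levels $L_k$ and numbers $\kappa,M\ge1$ and $\nu,\theta\in(0,1]$, the
following hold for all $\cD\in\mathsf D$ and all
$\Delta,\cY\in\mathbb R^{n_2\times n_4\times n_3}$ with $\|\cY\|_2\le2M$.
\begin{enumerate}
\item[(a)] $\|\Xs\|_2\le M$, and the $k$-th Fourier slice of $\Ab$ has $n_2$
singular values, all in $[L_k/\kappa,L_k]$.
\item[(b)] $\nu\nF{\cD}\le\nF{\cD\Hs}+\nu/100$.
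\item[(c)] $|\ip{\Ab\Delta}{\cD\cH(\cY)}|\le
\theta\nF{\Ab\Delta}\bigl(\nu+\nF{\cD\cH(\cY)}\bigr)$.
\item[(d)] $\nF{\Ab_J\Delta}\le\theta\nF{\Ab\Delta}$ whenever $|J|\le3b$.
\end{enumerate}
\end{ass}

Condition (b) is a restricted eigenvalue condition, imposed at the true
solution only. Conditions (c) and (d) say that the range of $\Ab$ is spread
out. The number $\kappa$ compares singular values within one frequency, so the
scales of different frequencies may differ arbitrarily.

\subsection{Implementation}
The method uses three routines.

\emph{Entry screening.} Visit the entries of a tensor $\cG$ in decreasing
order. Keep an entry if fewer than $2s_1$ entries have been kept in its
horizontal slice and fewer than $5s_2$ in its lateral slice. Set the others to
zero and normalize in the Frobenius norm. Call the result $v(\cG)\in\mathsf D$.

\emph{Slice screening.} Keep the $3b$ horizontal slices of $\cQ$ of largest
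norm and normalize. Call the result $w(\cQ)\in\mathsf W$. It maximizes
$\ip{\cQ}{\cdot}$ over $\mathsf W$. In both routines, zero is normalized to
zero.

\emph{Deletion.} Each horizontal slice has a counter, initially zero. Given
scores $\psi_i\ge0$ on the remaining slices, not all zero,
$\textsc{Delete}(\psi)$ adds $\psi_i/\max_j\psi_j$ to counter $i$. Each slice
whose counter is now at least one is deleted. This means that it is set to
zero, permanently, in $\Zt$ and in the working tensors $\cT$ and $\cU$ below.
This routine is a form of the filtering principle of robust statistics
\cite{DKKLMS}.

For a sufficiently small absolute constant $c_0$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\theta=\frac{c_0}{\kappa^4},\qquad \mu=\frac{M^2}{\theta},\qquad
\lambda^{(k)}=32\kappa L_k^2,\qquad \gamma_l=\frac2{l+2},\\
\rho=1-\frac1{128\kappa^3},\qquad
r_t=\rho^tM\Bigl(\frac{n_2}{n_3}\sum_kL_k^2\Bigr)^{1/2}.
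\end{gathered}
\end{equation}
In Algorithm~\ref{alg:main}, the tensor $\cT$ estimates $\cS$. Steps 2 and 3
use Frank--Wolfe updates \cite{Jaggi}. Alternating a shrinking search region
with sparse rounding is familiar from sparse recovery; see \cite{KLLST}.

\begin{algorithm}[ht]
\caption{Spectrally clipped block Kaczmarz method}\label{alg:main}
\raggedright
\textbf{Input:} $\Zt$, the levels $L_k$, and $\kappa,M,\nu,s_1,s_2,b$.

Set $\cX^0=0$ and $\cT=\Zt$. For $t=0,1,\dots$, put $r=r_t$, $d=120r/\nu$ and
$\cH=\cH(\cX^t)$, and do the following.
\begin{enumerate}
\item[1.] \emph{Round.} Keep only the $s_1$ largest entries in each horizontal
slice of $\cT$. Let $\tau_j$ be the $(4s_2+1)$-th largest absolute value in
$\cT_{:j:}$, or zero if there is none. Put
$\psi_i=\sum_{j,k}\min(|\cT_{ijk}|,\tau_j)^2$.
While $\sum_i\psi_i>(2d/3)^2$, call $\textsc{Delete}(\psi)$ and recompute
$\tau$ and $\psi$. Then keep only the $4s_2$ largest entries in each lateral
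slice of $\cT$.

\item[2.] \emph{Repair.} Set $\cU=0$ and $l=0$, and repeat the following.
Let $\cC=\Zt-\cT-\cU$, let $\cA_c$ be $\cC_A$ clipped at the levels $2L_k$,
and put
\begin{gather*}
\cR=\cC\cH,\qquad \cF=\cC_A-\cA_c,\qquad \Phi=\nF{\cR}^2+\mu\nF{\cF}^2,\\
\cG=\cR\cH^*+\mu[\cF,0],\qquad \cV=3d\,v(\cG).
\end{gather*}
If $\Phi\le64r^2$, go to Step 3.
Otherwise, if $\ip{\cG}{\cV-\cU}\ge\Phi/2$, replace $\cU$ by
$(1-\gamma_l)\cU+\gamma_l\cV$ and increase $l$ by one.
Otherwise call $\textsc{Delete}(\psi)$ with
$\psi_i=\max\{0,\ip{\cG_{i::}}{(\Zt-\cT)_{i::}}\}$.

\item[3.] \emph{Clean the residual.} Set $\cP=0$. For the integers
$0\le l<(36Md)^2/(\theta r^2)$, replace $\cP$ by
\[
(1-\gamma_l)\cP+\gamma_l\bigl[6d\,v((\cR-\cP)\cH^*)\,\cH+9r\,w(\cR-\cP)\bigr].
\]
Then put $\cQ=\cR-\cP$.

\item[4.] \emph{Update.} Apply \eqref{eq:damped} to $\cX^t$ with the operator
$\cA_c$ and the residual $\cQ$. Clip the result at level $M$ to obtain
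$\cX^{t+1}$. Replace $\cT$ by $\cT+\cU$.
\end{enumerate}
\end{algorithm}

A \emph{pass} consists of a bounded number of FFTs, slice-wise products and
singular value decompositions, and sorts. With the usual operation count for a
singular value decomposition, it costs
\[
O\bigl(n_1n_3(n_2+n_4)(n_2+\log(n_1n_2n_3n_4))\bigr)
\]
operations. This is nearly linear in the tube length.

\subsection{Error analysis}
We begin with the properties of the routines. The first is the standard
guarantee for greedy degree-constrained matching.

\begin{lemma}\label{lem:screen}
For every $\cD\in\mathsf D$, we have
$\ip{\cG}{\cD}\le\sqrt2\,\ip{\cG}{v(\cG)}$.
\end{lemma}

\begin{proof}
Let $P$ be the set of kept positions, and let $T$ be any $(2s_1,5s_2)$-sparse
set. A position in $T\setminus P$ was rejected because one of its two slices
was already full of entries at least as large. A full slice contains at least
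as many positions of $P\setminus T$ as of $T\setminus P$. We can therefore
charge each position of $T\setminus P$ to an entry of $P\setminus T$ that is
at least as large, using each entry at most twice. Hence the sum of squares of
$\cG$ on $T$ is at most twice that on $P$. The Cauchy--Schwarz inequality and
convexity finish the proof.
\end{proof}

Suppose that $\cS$ is $(s_1,s_2,b)$-sparse. Fix a set of at most $b$
exceptional horizontal slices, and call the others \emph{good}. A call of
\textsc{Delete} is \emph{valid} if the good slices carry at most half of
$\sum_i\psi_i$.

\begin{lemma}\label{lem:delete}
Every call deletes at least one slice. As long as all calls are valid, at most
$2b$ good slices are deleted in total.
\end{lemma}

\begin{proof}
A slice with the largest score is deleted. Every counter stays below two. In a
valid call, the good counters gain no more in total than the exceptional ones.
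Their sum is therefore at most $2b$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cS$ be $(s_1,s_2,b)$-sparse, and let Assumption~\ref{ass:main} hold with
$\theta=c_0\kappa^{-4}$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\|\cX^t-\Xs\|_L\le\Bigl(1-\frac1{128\kappa^3}\Bigr)^tr_0
+C\kappa^4\nF{\cE_A\Xs-\cE_B}\qquad\text{for all }t\ge0.
\end{equation}
Its first $T$ iterations use $O(T\kappa^4M^2/\nu^2+n_1)$ passes.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The horizon involves the same tensor
$\cE_A\Xs-\cE_B$ as the bounds of \cite{LC}. Applied to our data, those bounds
would also contain $\cS_A\Xs-\cS_B$, which can be arbitrarily large. That term
is absent from \eqref{eq:main}. Without dense noise the iterates converge to
$\Xs$.

\section{Gaussian Systems}\label{sec:gauss}

\subsection{Tensor systems}
For Gaussian data, no budget on horizontal slices is needed. The lateral
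budget already implies that few horizontal slices are heavily corrupted.

\begin{theorem}\label{thm:gauss}
Consider the Gaussian model with parameter $K$. Let
$\Lambda\ge\log(4n_1n_2n_3n_4)$, assume $n_1\ge CK^2n_2\Lambda$, and put
\[
\alpha=\frac{c\,\alpha_\star}{K^6\Lambda^4},\qquad
\alpha_\star=\frac{n_4}{n_2+n_4}.
\]
There are inputs for Algorithm~\ref{alg:main}, depending only on the
dimensions, $K$ and $\Lambda$, for which the following holds with probability
at least $1-Ce^{-\Lambda}$. Let $\cS$ be any tensor that, outside at most
$cn_1$ horizontal slices, has at most $\alpha n_1n_3$ nonzero entries in each
lateral slice. Then, for all $t\ge0$,
\begin{equation}\label{eq:gauss}
\nF{\cX^t-\Xs}\le CK\sqrt{\frac{n_2\Lambda}{\alpha_\star}}\,(1-c)^t
+C\,\frac{\nF{\cE_A\Xs-\cE_B}}{\sqrt{n_1n_3}} .
\end{equation}
The first $T$ iterations use $O(TK^4\Lambda/\alpha_\star+n_1)$ passes.
\end{theorem}

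The proof is in Appendix~\ref{app:gauss}. For bounded $K$,
Proposition~\ref{prop:count} shows that the corruption fraction is optimal up
to $O(\Lambda^4)$, since $1/n_1\le2\alpha_\star$. The number of horizontal
slices is optimal up to $O(\Lambda)$, since $n_2$ are needed for clean data.
The horizon has the order of the worst-case least-squares error without
outliers, since the singular values of $\bcirc(\Ab)$ are of order
$\sqrt{n_1n_3}$.

For example, take $n_2=n_4=K=1$. The task is to identify a Gaussian circular
filter of length $n_3$ from Gaussian inputs and their outputs. The theorem
needs $O(\log n_3)$ such pairs, and it allows $cn_3/\log^4n_3$ arbitrary
errors in every input and every output.

\subsection{Matrix systems}
For square matrix unknowns there is no logarithmic loss.

\begin{theorem}\label{thm:matrix}
Consider the Gaussian model with $n_3=1$, $n_2=n_4=n$, $\cX_0=0$ and
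$n_1\ge Cn$. There are inputs for Algorithm~\ref{alg:main}, depending only on
$n_1$ and $n$, for which the following holds with probability at least
$1-Ce^{-cn}$. For every $\cS$ that, outside at most $cn_1$ rows, has at most
$cn_1$ nonzero entries in each column,
\[
\nF{\cX^t-\Xs}\le3\sqrt n\,(1-c)^t+C\nF{\cE_A\Xs-\cE_B}/\sqrt{n_1}
\qquad\text{for all }t\ge0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:matrix}. Thus a constant fraction of every
column can be corrected with $n$ Gaussian right-hand sides. With one
right-hand side, the same adversary prevents any nontrivial estimate in the
worst case once the fraction is of order $n^{-1/2}$ \cite{DDKLP}.

\section{Conclusion}\label{sec:con}

A Gaussian tensor system can be solved exactly even when none of its observed
equations is correct. The tolerable fraction of corrupted entries is
$n_4/(n_2+n_4)$ up to logarithms, and an explicit linearly convergent method
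attains it. The same method withstands a small constant fraction of replaced
horizontal slices and dense noise of unknown level. The main tool is the
spectral bound on the repaired operator, used through \eqref{eq:transfer}.

The results have limits. Each step uses all remaining horizontal slices, and
we do not know whether a method that stores one slice at a time can reach the
same threshold. The algorithm needs the structural parameters of
Assumption~\ref{ass:main} and the sparsity budgets. We have not optimized the
constants or the powers of $\kappa$, $K$ and $\Lambda$, and we report no
numerical experiments. Finally, condition (b) can fail for smooth or sparse
solutions. Proposition~\ref{prop:solution} shows that some condition is
needed, but it does not characterize the recoverable solutions.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following fact, which holds by induction because $\gamma_0=1$:
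\begin{equation}\label{eq:fw}
h_{l+1}\le(1-\gamma_l)h_l+\gamma_l^2E\ \ (l\ge0),\ E\ge0
\quad\Longrightarrow\quad h_l\le\frac{4E}{l+2}\ \ (l\ge1).
\end{equation}
Put $\eta=1/(32\kappa)$, so that $\lambda^{(k)}=L_k^2/\eta$.

\subsection{Bounds that hold for all data}\label{app:uncond}
Let $\mathsf B$ be the convex set of tensors whose $k$-th Fourier slice has
norm at most $2L_k$ for every $k$. In Step 2, $\cA_c$ is the projection of
$\cC_A$ onto $\mathsf B$. Hence
\begin{equation}\label{eq:proj}
\ip{\cF}{\cA'}\le\ip{\cF}{\cA_c}\quad(\cA'\in\mathsf B),\qquad
\ip{\cG}{\cC}=\Phi+\mu\ip{\cF}{\cA_c}.
\end{equation}
When Step 2 calls \textsc{Delete}, we have $\ip{\cG}{\cV-\cU}<\Phi/2$ and
$\Phi/2\ge4r\nF{\cR}$. Since $\Zt-\cT=\cC+\cU$, it follows that
\begin{equation}\label{eq:score}
\sum_i\psi_i\ge\ip{\cG}{\cC+\cU}
>4r\nF{\cR}+\mu\ip{\cF}{\cA_c}+\ip{\cG}{\cV}\ge0 .
\end{equation}
The scores in Step 1 also have a positive sum at each call. So every call is
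well defined, and there are at most $n_1$ calls in the whole run.

As a function of $\cU$, the quantity
$\Phi=\nF{\cC\cH}^2+\mu\dist(\cC_A,\mathsf B)^2$ has gradient $-2\cG$. This
gradient is Lipschitz with constant $2(M^2+1+\mu)\le4\mu$. Both $\cU$ and
$\cV$ lie in $3d\,\mathsf D$, so an update of $\cU$ gives
\[
\Phi_{\rm new}\le\Phi-2\gamma_l\ip{\cG}{\cV-\cU}+2\mu\gamma_l^2(6d)^2
\le(1-\gamma_l)\Phi+72\mu d^2\gamma_l^2 .
\]
A deletion does not increase $\Phi$, because $\mathsf B$ is preserved when
horizontal slices are set to zero. By \eqref{eq:fw}, Step 2 ends after
$O(\mu d^2/r^2)=O(\kappa^4M^2/\nu^2)$ updates. Step 3 has the same order of
length, which proves the pass count. At the end of Step 2,
\begin{equation}\label{eq:exit}
\nF{\cR}\le8r,\qquad M\nF{\cF}\le8\sqrt\theta\,r .
\end{equation}

The iterates of Step 3 lie in $6d\,\mathsf D\cH+9r\mathsf W$, a convex set of
diameter at most $18Md$. Fix $\cP^\star\in4d\,\mathsf D\cH+9r\mathsf W$, and
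let $\cP'$ be the tensor in square brackets in Step 3. Lemma~\ref{lem:screen}
and $4\sqrt2\le6$ give $\ip{\cR-\cP}{\cP'}\ge\ip{\cR-\cP}{\cP^\star}$. Thus
\[
2\ip{\cR-\cP}{\cP'-\cP}\ge\nF{\cR-\cP}^2-\nF{\cR-\cP^\star}^2 .
\]
Expanding the square shows that the right-hand side obeys the recursion in
\eqref{eq:fw} with $E=(18Md)^2$. Therefore
\begin{equation}\label{eq:fine}
\nF{\cQ}^2\le\nF{\cR-\cP^\star}^2+\theta r^2 .
\end{equation}
The choice $\cP^\star=0$ gives $\nF{\cQ}\le9r$. Clipping at level $M$ is
nonexpansive in $\|\cdot\|_L$ and fixes $\cX^t$. Hence
\begin{equation}\label{eq:move}
\|\cX^{t+1}-\cX^t\|_L\le2\eta\nF{\cQ}\le r_t/\kappa .
\end{equation}

\subsection{One iteration above the noise level}
At each moment, let $G$ be the set of good slices that have not been deleted.
We show that if $\nF{\cN}\le\sqrt\theta\,r_t$, the following statement passes
from the start of iteration $t$ to the start of iteration $t+1$:
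\begin{equation}\label{eq:inv}
\begin{gathered}
\text{all calls so far are valid},\\
\|\cX^t-\Xs\|_L\le r_t,\qquad \nF{(\cT-\cS)_G}\le20r_t/\nu .
\end{gathered}
\end{equation}
Write $\Delta=\cX^t-\Xs$ and $e=\nF{\Ab\Delta}$. By condition (a) and the
clipping in Step 4,
\[
\|\Delta\|_L/\kappa\le e\le\|\Delta\|_L\le r,\qquad \|\Delta\|_2\le2M .
\]

\emph{Step 1.} Initially $\nF{(\cT-\cS)_G}\le d/6$. Keeping the $s_1$ largest
entries of a slice gives a best $s_1$-sparse approximation. The error is
therefore at most $d/3$ after the first rounding. Split the entries of the
good slices according to whether they lie in the support of $\cS$. Since
$\sum_i\psi_i\ge4s_2\sum_j\tau_j^2$, this gives
\[
\sum_{i\in G}\psi_i\le s_2\sum_j\tau_j^2+(d/3)^2
\le\frac14\sum_i\psi_i+(d/3)^2 .
\]
So every call in Step 1 is valid. The second rounding removes only entries of
size at most $\tau_j$, and their squares sum to at most
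$\sum_i\psi_i\le(2d/3)^2$. Now $\cT$ is $(s_1,4s_2)$-sparse, and
\begin{equation}\label{eq:round}
(\cS-\cT)_G\in d\,\mathsf D .
\end{equation}

\emph{Step 2.} At a call of \textsc{Delete}, let $J=\{i\in G:\psi_i>0\}$. We
have $\nF{\cZ_J\cH}\le e+\nF{\cN}\le2r$ and $2\Ab_J\in\mathsf B$. By
\eqref{eq:proj}, \eqref{eq:round} and Lemma~\ref{lem:screen},
\begin{align*}
\sum_{i\in G}\psi_i
&=\ip{\cR}{\cZ_J\cH}+\mu\ip{\cF}{\Ab_J}+\ip{\cG}{(\cS-\cT)_J}\\
&\le2r\nF{\cR}+\tfrac12\mu\ip{\cF}{\cA_c}+\tfrac12\ip{\cG}{\cV}.
\end{align*}
Comparison with \eqref{eq:score} shows that the call is valid. By
Lemma~\ref{lem:delete}, the complement $G^c$ has at most $3b$ elements.

At the end of Step 2, put $\cD=(\cS-\cT-\cU)_G\in4d\,\mathsf D$. Then
$\cC_G=\cZ_G+\cD$. Since $\cA_c\in\mathsf B$, \eqref{eq:exit} gives
\begin{equation}\label{eq:AcF}
\nF{\cA_c\Delta}\le2\|\Delta\|_L\le2r,\qquad
\nF{\cF\Delta}\le16\sqrt\theta\,r .
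\end{equation}
The identity \eqref{eq:transfer}, restricted to $G$, now yields
$\nF{\cD\Hs}\le(10+17\sqrt\theta)r\le11r$. Condition (b) applied to $\cD/(4d)$
gives
\[
\nu\nF{\cD}\le11r+4d\nu/100\le16r\le20r_{t+1}.
\]
This is the bound in \eqref{eq:inv} for the next estimate $\cT+\cU$.

\emph{Step 3.} We have $\cR=\Ab\Delta+\cN_G+\cP^\star$, where
\[
\cP^\star=\cD\cH+(\cR-\Ab\Delta)_{G^c}\in4d\,\mathsf D\cH+9r\mathsf W .
\]
Thus $\cQ=\Ab\Delta+\cN_G+\Xi$ with $\Xi=\cP^\star-\cP=\cD'\cH+\cW'$, for some
$\cD'\in10d\,\mathsf D$ and $\cW'\in18r\mathsf W$. Conditions (c) and (d),
together with $\nF{\cD'\cH}\le\nF{\Xi}+18r$, give
\[
|\ip{\Ab\Delta}{\Xi}|\le\theta r\,(10d\nu+\nF{\Xi}+18r)+18\theta r^2
\le C\theta r^2+\theta r\nF{\Xi}.
\]
Expanding \eqref{eq:fine}, we obtain
\[
\nF{\Xi}^2\le\theta r^2+2|\ip{\Ab\Delta+\cN_G}{\Xi}|
\le C\theta r^2+4\sqrt\theta\,r\nF{\Xi}.
\]
Hence $\nF{\Xi}\le C\sqrt\theta\,r$, and so
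\begin{equation}\label{eq:Q}
\nF{\cQ-\Ab\Delta}\le C\sqrt\theta\,r .
\end{equation}

\emph{Step 4.} We have the decomposition
\[
\cA_c\Delta=\Ab\Delta+\cD_A\Delta-\cF_G\Delta+(\cA_c\Delta-\Ab\Delta)_{G^c}.
\]
Its restriction to $G$ and \eqref{eq:AcF} give $\nF{\cD_A\Delta}\le4r$. The
last term has norm at most $3r$. Apply (c) to $[\cD_A,0]/(4d)$ with
$\cY=\Delta$, and apply (d) to the last term. This gives
\begin{equation}\label{eq:align}
\ip{\cA_c\Delta}{\Ab\Delta}\ge e^2-C\sqrt\theta\,r^2 .
\end{equation}

Let $\cQ^+$ be obtained by multiplying $\hat Q^{(k)}$ by
$\lambda^{(k)}(\hat A_c^{(k)}\hat A_c^{(k)*}+\lambda^{(k)}I)^{-1}$. This matrix
is a contraction and is within $4\eta$ of the identity. By \eqref{eq:Q},
\[
\nF{\cQ^+}\le e+C\sqrt\theta\,r,\qquad
\nF{\cQ^+-\Ab\Delta}\le4\eta e+C\sqrt\theta\,r .
\]
Using \eqref{eq:align} and $\nF{\cA_c\Delta}\le\min(2\kappa e,2r)$, we get
\[
\ip{\cA_c\Delta}{\cQ^+}\ge(1-8\eta\kappa)e^2-C\sqrt\theta\,r^2
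=\tfrac34e^2-C\sqrt\theta\,r^2 .
\]
The update \eqref{eq:damped} subtracts
$\eta L_k^{-2}\hat A_c^{(k)*}\hat Q^{+(k)}$ in frequency $k$. Clipping fixes
$\Xs$ and is nonexpansive. Therefore
\begin{align*}
\|\cX^{t+1}-\Xs\|_L^2
&\le\|\Delta\|_L^2-2\eta\ip{\cA_c\Delta}{\cQ^+}+4\eta^2\nF{\cQ^+}^2\\
&\le\|\Delta\|_L^2-\eta e^2+C\eta\sqrt\theta\,r^2
\le\Bigl(1-\frac{\eta}{\kappa^2}\bigl(1-C\sqrt{c_0}\bigr)\Bigr)r^2 .
\end{align*}
The constant $C$ does not depend on $c_0$. For small $c_0$, the last
expression is at most $(1-1/(64\kappa^3))r^2\le r_{t+1}^2$. This proves
\eqref{eq:inv} at time $t+1$.

\subsection{Completion of the proof}
Condition (a) gives $\|\Xs\|_L\le r_0$ and $\nF{\Ab}\le r_0$. Put
$r_\star=\nF{\cN}/\sqrt\theta$. If $r_0\ge r_\star$, then
\[
\nF{\Zt-\cS}=\nF{\cZ}\le\nF{\Ab}+\nF{\Ab\Xs}+\nF{\cN}\le3r_0,
\]
so \eqref{eq:inv} holds at $t=0$. Let $t_1\in\{0,1,\dots,\infty\}$ be the
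first time with $r_{t_1}<r_\star$. In all cases, $\|\cX^t-\Xs\|_L\le r_t$ for
$t\le t_1$. For $t>t_1$, \eqref{eq:move} gives
\[
\|\cX^t-\Xs\|_L\le r_{t_1}\Bigl(1+\frac1{\kappa(1-\rho)}\Bigr)
\le129\kappa^2r_\star\le C\kappa^4\nF{\cN}.
\]
This proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

In this appendix we write $(m,n,N,q)=(n_1,n_2,n_3,n_4)$, so that
$e^\Lambda\ge4mnNq$. We use four standard results. The first three can be
found in \cite[Chapters 4, 5 and 8]{Ver}; the net argument for (G1) is the
same over $\mathbb C$.

\begin{enumerate}
\item[(G1)] If $G$ is a real or complex standard Gaussian $p\times n$ matrix,
then with probability at least $1-2e^{-u^2}$ all unit vectors $x$ satisfy
$|\|Gx\|-\sqrt p|\le C(\sqrt n+u)$.
\item[(G2)] A standard Gaussian vector is within distance $u$ of a closed set
of Gaussian measure at least $1/2$, with probability at least $1-e^{-u^2/2}$.
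\item[(G3)] For a metric space $T$ with covering numbers $\mathsf N(T,x)$, let
$I(T)=\int_0^\infty\sqrt{\log\mathsf N(T,x)}\,dx$. Suppose a centered Gaussian
process on $T$ has increments with standard deviation at most the distance.
Then its oscillation is at most $C(I(T)+u\operatorname{diam}T)$ with
probability at least $1-2e^{-u^2}$.
\item[(G4)] Let $T$ be a set of matrices with Frobenius norms at most $1$ and
spectral norms at most $\delta$. Let $I=I(T)$ in the spectral norm, and let
$g$ be standard Gaussian. By \cite[Theorem 3.1]{KMR} and Dudley's bound on the
$\gamma_2$ functional,
\[
\sup_{V\in T}\bigl|\|Vg\|^2-\nF V^2\bigr|\le C(I^2+I+\delta)+u
\]
except with probability at most
$2\exp(-c\min\{u^2/(\delta^2(I+1)^2),\,u/\delta^2\})$.
\end{enumerate}

\subsection{Detection of sparse tensors at the true solution}

\begin{lemma}\label{lem:RE}
Let $0<h\le cqN/(K^6\Lambda^4)$. With probability at least $1-Ce^{-\Lambda}$,
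every $z\in\mathbb R^{1\times(n+q)\times N}$ satisfies
\[
\nF z\le2K\nF{z\Hs}+\|z\|_1/\sqrt h .
\]
\end{lemma}

\begin{proof}
Let $T=\{z:\nF z\le1,\ \|z\|_1\le\sqrt h\}$, with the metric given by the
tensor spectral norm. Its radius is at most $\sqrt h$. We bound its entropy by
Maurey's method, as in \cite{KMR}. Each $z\in T$ is the mean of a random
tensor that is either zero or has a single nonzero entry $\pm\sqrt h$. Each
Fourier slice of this random tensor is a vector of norm at most $\sqrt h$.
Average $\ell$ independent copies. The bounded differences inequality and a
union bound over frequencies show that some such average is within
$C\sqrt{h\Lambda/\ell}$ of $z$. There are at most $e^{2\Lambda\ell}$ possible
averages. Together with the volume bound, this gives, for $0<x\le\sqrt h$,
\[
\log\mathsf N(T,x)\le\min\bigl\{Ch\Lambda^2/x^2,\
(n+q)N\log(1+2\sqrt h/x)\bigr\}.
\]
Splitting the entropy integral at $x=\sqrt h\,e^{-\Lambda}$ gives
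$I(T)\le C\sqrt h\,\Lambda^2$.

Write $z=[a,a']$ and $y=a\cX_0-a'$, so that $z\Hs=y+a\Gamma$. Put
$\delta=\sqrt{h/(qN)}$. The linear map from the standard Gaussian tensor
$\sqrt{qN}\,\Gamma$ to $a\Gamma$ has Frobenius norm $\nF a$ and spectral norm
$\|a\|_2/\sqrt{qN}$. Since $\delta\Lambda^2\le1$, (G4) with
$u=C\delta\Lambda$ gives, with probability at least $1-2e^{-\Lambda}$,
\[
\sup_{z\in T}\bigl|\nF{a\Gamma}^2-\nF a^2\bigr|\le C\delta\Lambda^2 .
\]
Next consider the Gaussian process $\ip{a\Gamma}{y}=\ip{\Gamma}{a^*y}$, which
vanishes at $z=0$. For $z_1,z_2\in T$,
\[
\nF{a_1^*y_1-a_2^*y_2}\le\|a_1-a_2\|_2\nF{y_1}+\nF{a_2}\|y_1-y_2\|_2
\le4K\|z_1-z_2\|_2 .
\]
By (G3), $\sup_T|\ip{a\Gamma}{y}|\le CK\delta\Lambda^2$ with probability at
least $1-2e^{-\Lambda}$.

Finally, $\nF z^2\le3K^2(\nF a^2+\nF y^2)$. Every $z\in T$ with $\nF z=1$
therefore satisfies
\[
\nF{z\Hs}^2\ge\frac1{3K^2}-CK\delta\Lambda^2\ge\frac1{4K^2}.
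\]
By homogeneity, the lemma holds when $\|z\|_1\le\sqrt h\nF z$. In the other
case it is immediate.
\end{proof}

\subsection{Correlation with sparse errors}
Put $\Omega(\cD)=(\sum_j\|\cD_{:j:}\|_1^2)^{1/2}$. The next bound must hold
for errors $\Delta$ concentrated on few frequencies, for which $\Ab\Delta$
contains little randomness. Such errors also have few degrees of freedom. A
decomposition by singular values balances these two effects.

\begin{lemma}\label{lem:corr}
With probability at least $1-Ce^{-\Lambda}$, the following holds for all
$n'\le n$ and all $q'$. For every $\Delta\in\mathbb R^{n\times q'\times N}$,
$\cY\in\mathbb R^{n'\times q'\times N}$ and
$\cD\in\mathbb R^{m\times n'\times N}$,
\[
|\ip{\Ab\Delta}{\cD\cY}|\le C\nF{\Delta}
\bigl(\Lambda\|\cY\|_2\,\Omega(\cD)+\sqrt{nN\Lambda}\,\nF{\cD\cY}\bigr).
\]
\end{lemma}

\begin{proof}
By padding with zeros, we may assume $n'=n$ and $q'\ge n$. The t-SVD
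\cite{KM} gives $\mathcal O\in\mathbb R^{q'\times n\times N}$ with
$\mathcal O^*\mathcal O=\cI$ and $\Delta=\Delta\mathcal O\mathcal O^*$.
Replacing $\Delta,\cY$ by $\Delta\mathcal O,\cY\mathcal O$ preserves the
left-hand side and does not increase the right-hand side. So we may also
assume $q'=n$.

For $1\le p\le nN$, let $T_p$ be the set of $n\times n\times N$ tensors $\cV$
with $\|\cV\|_2\le1$ and $\rank\bcirc(\cV)\le p$. In the Fourier domain, such
a tensor is a sum of $p$ terms $xy^*$, each at one frequency, with $x,y$ in
the unit ball of $\mathbb C^n$. Choosing the frequencies and discretizing the
vectors gives an $e^{-2\Lambda}$-net $T_p'\subseteq T_p$ in the spectral norm
with $\log|T_p'|\le Cpn\Lambda$.

Fix $\cV,\cW\in T_p'$. The entries of the $j$-th lateral slice of
$\Ab\cV\cW^*$ are centered Gaussian variables with standard deviation
$\sigma_j=\nF{(\cV\cW^*)_{:j:}}$. Moreover $\sum_j\sigma_j^2\le p/N$. Consider
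the set of tensors $\cA'$ such that, for every $j$, all entries of
$(\cA'\cV\cW^*)_{:j:}$ have size at most $\sqrt{2\Lambda}\,\sigma_j$. Its
Gaussian measure is at least $1-2mnNe^{-\Lambda}\ge1/2$. By (G2), we can write
$\Ab=\cA'+\cA''$ with $\cA'$ in this set and $\nF{\cA''}\le C\sqrt{pn\Lambda}$.
For large $C$, a union bound gives such a decomposition for every $p$ and
every pair in $T_p'$, with probability at least $1-e^{-\Lambda}$. Since
\[
\ip{\Ab\cV}{\cD\cW}=\ip{\cA'\cV\cW^*}{\cD}+\ip{\cA''\cV}{\cD\cW},
\]
we obtain, for all $\cD$,
\begin{equation}\label{eq:level}
|\ip{\Ab\cV}{\cD\cW}|\le C\sqrt{p/N}\,
\bigl(\sqrt\Lambda\,\Omega(\cD)+\sqrt{nN\Lambda}\,\nF{\cD\cW}\bigr).
\end{equation}
By Markov's inequality, $\nF{\Ab}\le e^\Lambda$ with probability at least
$1-e^{-\Lambda}$. Passing from the net to $T_p$ then changes the left-hand
side by at most $2e^{-\Lambda}\nF{\cD}$. It changes $\nF{\cD\cW}$ by at most
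$e^{-2\Lambda}\nF{\cD}$. As $\nF{\cD}\le\Omega(\cD)$, the bound
\eqref{eq:level} holds on all of $T_p\times T_p$ with a larger $C$.

Now normalize $\|\Delta\|_2=\|\cY\|_2=1$, and let $\ell=\lceil3\Lambda\rceil$.
For $0\le j<\ell$, let $\cP_j$ be the spectral projector of $\Delta^*\Delta$
for the singular values of $\Delta$ in $(2^{-j-1},2^{-j}]$. It is a real
tensor, being a real polynomial in $\Delta^*\Delta$. With
$p_j=\rank\bcirc(\cP_j)$, and omitting empty levels, we have
\[
2^j\Delta\cP_j\in T_{p_j},\qquad \cY\cP_j\in T_{p_j},\qquad
2^{-j}\sqrt{p_j/N}\le2\nF{\Delta\cP_j}.
\]
Apply \eqref{eq:level} at each level. The projectors are mutually orthogonal,
so the Cauchy--Schwarz inequality gives
\[
\sum_{j<\ell}|\ip{\Ab\Delta\cP_j}{\cD\cY\cP_j}|
\le C\nF{\Delta}\bigl(\sqrt{\ell\Lambda}\,\Omega(\cD)
+\sqrt{nN\Lambda}\,\nF{\cD\cY}\bigr).
\]
The remaining singular values contribute at most
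$2^{-\ell}\nF{\Ab}\nF{\cD\cY}\le e^{-\Lambda}\nF{\cD\cY}$. This is absorbed
because $\nF{\Delta}\ge N^{-1/2}$.
\end{proof}

\subsection{Verification of Assumption~\ref{ass:main}}
Let $c_1$ be a small absolute constant, and take the constant $c$ of the
theorem to be at most $c_1^2/2$. Choose
\begin{gather*}
L_k=2\sqrt{mN},\qquad \kappa=4,\qquad M=CK\sqrt{\Lambda/\alpha_\star},\qquad
\nu=\frac1{2K},\\
s_1=\Bigl\lfloor\frac{c_1qN}{K^6\Lambda^4}\Bigr\rfloor,\qquad
s_2=\lfloor\alpha mN\rfloor,\qquad b=\lfloor c_1m\rfloor .
\end{gather*}
Then $\theta$ is an absolute constant. Outside the $cm$ excluded slices, $\cS$
has at most $\alpha mN(n+q)$ nonzero entries. So at most $cm/c_1$ further
horizontal slices have more than $s_1$ of them. Hence $\cS$ is
$(s_1,s_2,b)$-sparse. Each event below has probability at least
$1-Ce^{-\Lambda}$ and does not involve $\cS$.

\emph{Conditions (a) and (d).} Every Fourier slice of $\Ab/\sqrt N$ and of
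$\sqrt q\,\Gamma$ is a real or complex standard Gaussian matrix. Thus (a)
follows from (G1) and a union bound over frequencies. In particular,
$\nF{\Delta}\le2\nF{\Ab\Delta}/\sqrt{mN}$. A further union bound over
$|J|\le3b$ gives
\[
\|\Ab_J\|_2\le C\sqrt{mN}\,
\bigl(\sqrt{c_1\log(e/c_1)}+\sqrt{(n+\Lambda)/m}\bigr).
\]
This implies (d) when $c_1$ is small and $m\ge Cn\Lambda$.

\emph{Condition (b).} By the Cauchy--Schwarz inequality and convexity, every
$\cD\in\mathsf D$ satisfies
\[
\nF{\cD}\le1,\qquad \sum_i\|\cD_{i::}\|_1^2\le2s_1,\qquad
\Omega(\cD)^2\le5s_2 .
\]
If $s_1=0$, there is nothing to prove. Otherwise, apply Lemma~\ref{lem:RE}
with $h=2\cdot10^4s_1$ to each horizontal slice. The triangle inequality in
$\mathbb R^m$ gives $\nF{\cD}\le2K\nF{\cD\Hs}+1/100$, which is (b).

\emph{Condition (c).} Apply Lemma~\ref{lem:corr} to $\cD_A\cY$. Apply it also
to each lateral slice of $\cD_B$ and the corresponding slice of $\Delta$, with
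$n'=q'=1$ and the identity tube in place of $\cY$. Sum the latter bounds by
the Cauchy--Schwarz inequality. Since
$\nF{\cD_A\cY}+\nF{\cD_B}\le\nF{\cD\cH(\cY)}+2$, we obtain
\[
|\ip{\Ab\Delta}{\cD\cH(\cY)}|\le C\nF{\Ab\Delta}
\Bigl(\Lambda M\sqrt\alpha+\sqrt{n\Lambda/m}\,
\bigl(2+\nF{\cD\cH(\cY)}\bigr)\Bigr).
\]
Here $\Lambda M\sqrt\alpha\le C\sqrt c/K^2$. Condition (c) follows when $c$ is
small and the constant in $m\ge CK^2n\Lambda$ is large.

Theorem~\ref{thm:main} now applies. We have $\|\cdot\|_L=2\sqrt{mN}\nF{\cdot}$,
$r_0=2M\sqrt{mnN}$ and $M^2/\nu^2\le CK^4\Lambda/\alpha_\star$. These give
\eqref{eq:gauss} and the pass count. \qed

\section{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

Write $m=n_1$. Take $L_1=2\sqrt m$, $\kappa=4$, $M=3$, $\nu=1/2$,
$s_1=\lfloor c_1n\rfloor$, $s_2=\lfloor cm\rfloor$ and
$b=\lfloor c_1m\rfloor$, with $c_1$ small and $c\le c_1^2/4$. The counting
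argument of Appendix~\ref{app:gauss} shows that $\cS$ is $(s_1,s_2,b)$-sparse.
Each event below has probability at least $1-Ce^{-cn}$.

Condition (a) follows from (G1) and the standard bound $\|\Gamma\|_2\le3$. Fix
a small absolute constant $\varepsilon>0$. If $c_1$ is small and $m/n$ is
large, (G1) and a union bound give $\|\Ab_J\|_2\le\varepsilon\sqrt m$ for all
$|J|\le5c_1m$. This proves (d). If $\cD$ is $(2s_1,5s_2)$-sparse and
$\nF{\cD}\le1$, the same bound applied column by column gives
\[
|\ip{\Ab\Delta}{\cD\cH(\cY)}|=|\ip{\Ab\Delta\cH(\cY)^*}{\cD}|
\le\varepsilon\sqrt m\,\nF{\Delta\cH(\cY)^*}\le14\varepsilon\nF{\Ab\Delta}.
\]
By convexity this holds on $\mathsf D$, which proves (c).

For (b), we may assume $s_1\ge1$. Use the set $T$ of Lemma~\ref{lem:RE} with
$h=2\cdot10^4s_1$. Its Gaussian width satisfies
$\omega\le C\sqrt{h\log(2en/h)}\le\varepsilon\sqrt n$ when $c_1$ is small. The
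matrix deviation inequality and Chevet's inequality
\cite[Theorems 9.1.1 and 8.7.1]{Ver} bound the expectations of
\[
\sup_{[a,a']\in T}\bigl|\nF{a\Gamma}-\nF a\bigr|
\qquad\text{and}\qquad
\sup_{[a,a']\in T}|\ip{a\Gamma}{a'}|
\]
by $C\omega/\sqrt n$. Both are $1$-Lipschitz functions of $\Gamma$, so by
Gaussian concentration both are at most $C\varepsilon$. Hence
$\nF{z\Hs}^2\ge1-C\varepsilon\ge1/4$ for all $z\in T$ with $\nF z=1$.
Condition (b) follows as in Appendix~\ref{app:gauss}, and
Theorem~\ref{thm:main} completes the proof. \qed

\end{document}
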